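\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\OO}{\mathcal O}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Sharp Threshold for Synchronous Coupling of Hit-and-Run\\ in High-Dimensional Strongly Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian target, two copies of Hit-and-Run driven by the same random numbers contract, whatever the condition number. We determine how far this extends to smooth, strongly log-concave targets in high dimension $d$, and find a threshold at condition number $3+2\sqrt2$. Below it, in every such target, the mean squared distance between two stationary copies decays at a rate of order $1/d$ down to a level independent of $d$. Above it, we construct product targets in which copies started at any two distinct points spend all but a fraction $O(1/d)$ of their time at distance at least $c\sqrt d$. In the same targets, under every adapted coupling that gives both copies the same direction, independent stationary starts stay this far apart for superpolynomially many steps with high probability. Reflecting the directions according to the gradient restores contraction, in the above sense, for every condition number.
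\end{abstract}

\section{Introduction}

Hit-and-Run is a Markov chain Monte Carlo method that draws a random line through the current state and resamples the state from the target restricted to that line. It goes back to Turchin \cite{Turchin} and Smith \cite{Smith}. For convex bodies, its mixing time was bounded by Lov\'asz \cite{Lovasz}, with recent improvements by Zhang \cite{Zhang} and by Kook and Vempala \cite{KV}. For targets $\mu\propto e^{-U}$ on $\R^d$, $d\geq2$, with $U\in C^2$ and
\begin{equation}\label{eq:A}
 0\ \prec\ mI_d\ \preceq\ \nabla^2U\ \preceq\ MI_d\;,\qquad\kappa=M/m\;,
\end{equation}
Ascolani, Lavenant and Zanella \cite[Theorem 8.1]{ALZ} proved that relative entropy contracts at rate $1/(\kappa d)$.

Bou-Rabee, Eberle and Oberd\"orster \cite{BEO} obtained sharp rates for Gaussian targets $\mathcal N(0,\mathcal C)$ from the \emph{synchronous coupling}, in which two copies use the same direction $v$ and the same quantile on their respective lines. They observed that one step of this coupling satisfies
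\begin{equation}\label{eq:gauss}
 \mathcal C^{-1/2}(X-\tilde X)\ =\ \Pi_{\mathcal C^{-1/2}v}\,\mathcal C^{-1/2}(x-\tilde x)\;,
\end{equation}
where $\Pi_w$ is the orthogonal projection onto $w^\perp$. This yields Wasserstein contraction for every $\mathcal C$. The argument has been carried over to a version of the No-Underrun Sampler \cite{NURS}, again for Gaussians. Since the synchronous coupling of overdamped Langevin diffusions contracts under \eqref{eq:A}, one may hope that the Gaussian assumption can be replaced by \eqref{eq:A} here as well. The question also has a practical side, because couplings that bring two copies close are an ingredient of unbiased Monte Carlo estimators \cite{JOA}.

A chain may mix rapidly even though copies driven by common randomness stay apart. In statistical physics this is called damage spreading, see \cite{BCK}. The work closest to ours is by Papp and Sherlock \cite{PS}. They showed that common random numbers fail for random walk Metropolis in high dimension, already for the standard Gaussian, because the copies disagree about acceptances. They repaired the coupling by a low-rank modification built from the gradients. Hit-and-Run has no rejections, and by \eqref{eq:gauss} any obstruction has to be non-Gaussian. We show that there is one, and that it sets in at
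\[ \kappa_*\ =\ 3+2\sqrt2\ \approx\ 5.83\;,\qquad\text{the larger root of }(\kappa-1)^2=4\kappa\;. \]

\paragraph{Main result above the threshold}
For each $\kappa>\kappa_*$, Theorem \ref{thm:fail} provides a product target satisfying \eqref{eq:A} in which, for large $d$, the synchronous coupling fails permanently. From any two distinct starting points, almost surely, the long-run fraction of time spent within distance $c\sqrt d$ is $O(1/d)$. Up to a constant, $\sqrt d$ is the distance between independent samples. Consequently, the coupling does not contract in any metric that induces the usual topology.

A better coupling on the lines does not help. If the copies start from independent samples of $\mu$, then under \emph{every} adapted coupling with common directions they stay $c\sqrt d$ apart for longer than any power of $d$, with high probability.

\paragraph{Main result below the threshold}
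The constant $\kappa_*$ cannot be lowered. For $\kappa<\kappa_*$, Theorem \ref{thm:contr} shows that synchronously coupled stationary copies satisfy
\[ \E|X_n-\tilde X_n|^2\ \leq\ Ce^{-c_\kappa n/d}\,\E|X_0-\tilde X_0|^2+C_\kappa m^{-1} \]
in every target obeying \eqref{eq:A}. We assume neither a product structure nor bounds on third derivatives. The additive term is of the order of the squared length of a single step. By Theorem \ref{thm:repair}, a bound of the same form holds for all $\kappa$ if each copy reflects the common direction according to its gradient. That coupling adapts the idea of \cite{PS}. Table \ref{tab} collects the results. We do not prove that the copies merge exactly below the threshold, and we do not treat $\kappa=\kappa_*$.

\begin{table}[ht]
\centering
\begin{tabular}{|llll|}
\hline
Target & Coupling & Squared distance & Source\\
\hline
Gaussian, any $\kappa$ & synchronous & tends to $0$ & \cite{BEO}\\
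every target with $\kappa<\kappa_*$ & synchronous & falls to $O(1)$ & Theorem \ref{thm:contr}\\
every target, any fixed $\kappa$ & gradient-aligned & falls to $O(1)$ & Theorem \ref{thm:repair}\\
an example for each $\kappa>\kappa_*$ & synchronous & $\geq cd$ most of the time & Theorem \ref{thm:fail}(a)\\
the same example & common directions & $\geq cd$ for $d^p$ steps, any $p$ & Theorem \ref{thm:fail}(b)\\
\hline
\end{tabular}
\caption{\textit{Two copies of Hit-and-Run started from independent samples of a target satisfying \eqref{eq:A}, for fixed $m,M$ and large $d$.}}
\label{tab}
\end{table}

The following heuristic explains the value of $\kappa_*$. Rescale so that the eigenvalues of $\nabla^2U$ have mean one. The displacement along $v$ is then close to $Z-v\cdot\nabla U(x)$ with $Z\sim\mathcal N(0,1)$. With $\delta=x-\tilde x$ and $\Gamma=\nabla U(x)-\nabla U(\tilde x)$, one step changes $|\delta|^2$ by about $(|\Gamma|^2-2\delta\cdot\Gamma)/d$. If the Hessian oscillates so fast that $\delta$ cannot align with it, this averages to $(\Var(h)-1)|\delta|^2/d$, where $h$ is a random eigenvalue. The largest variance compatible with mean one and condition number $\kappa$ is $(\kappa-1)^2/(4\kappa)$, which exceeds one exactly when $\kappa>\kappa_*$.

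\paragraph{A perturbation lemma for quantiles}
Outside the Gaussian case the displacement has no closed form, and the next lemma takes its place. It rests on Hoeffding's covariance identity, which is used in a similar way in \cite{MO}. Let $\Phi$ be the standard normal distribution function, and let $Q_f(z)$ be the $\Phi(z)$-quantile of the density proportional to $e^{-f}$ on $\R$.

\begin{lemma}\label{lem:quantile}
Let $f_0,f_1\in C^2(\R)$ with $m\leq f_i''\leq M$. For $\lambda\in[0,1]$ and fixed $z$, put $f_\lambda=(1-\lambda)f_0+\lambda f_1$, $Q_\lambda=Q_{f_\lambda}(z)$ and $w=f_1'-f_0'$. Then $|Q_1-Q_0|\leq m^{-1}\sup|w|$. Moreover, if $\psi$ is an affine function and $|w(s)-(f_\lambda'\psi)'(s)|\leq R(1+s^2)$ for all $s$, then
\[ |\partial_\lambda Q_\lambda+\psi(Q_\lambda)|\ \leq\ CR\,\bigl(1+Q_\lambda^2+f_\lambda'(0)^2\bigr)\;, \]
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
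Let $p$ and $F$ be the density and distribution function associated with $f=f_\lambda$. For $\varphi$ with a continuous derivative of polynomial growth, Hoeffding's identity reads
\[ \frac{\operatorname{Cov}_p(1_{(t,\infty)},\varphi)}{p(t)}\ =\ \int_\R\frac{F(s\wedge t)-F(s)F(t)}{p(t)}\,\varphi'(s)\,ds\ =:\ \mathcal K[\varphi'](t)\;. \]
The kernel of $\mathcal K$ is nonnegative. Differentiating $F(Q_\lambda)=\Phi(z)$ in $\lambda$ gives $\partial_\lambda Q_\lambda=-\mathcal K[w](Q_\lambda)$. For a polynomial $\psi$ we have $p\,(f'\psi-\psi')=-(p\psi)'$, and hence
\[ \mathcal K[(f'\psi)'-\psi'']\ =\ \psi\;. \]
Taking $\psi=1$ gives $\mathcal K[1]\leq1/m$, and with it the first claim. For $\psi(s)=s^2+A$ with $A=1+2/m+f'(0)^2/(2m^2)$,
\[ (f'\psi)'-\psi''\ \geq\ m(s^2+A)+2sf'(0)+2ms^2-2\ \geq\ m(1+s^2)\;. \]
Thus $\mathcal K[1+s^2](t)\leq(t^2+A)/m$. The second claim follows because $\mathcal K[w]-\psi=\mathcal K[w-(f'\psi)']$ for affine $\psi$.
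\end{proof}

\paragraph{Organization of paper}
Section \ref{sec:couplings} defines the couplings. Section \ref{sec:contr} proves the contraction results, and Section \ref{sec:fail} constructs and analyzes the example. The last two sections can be read independently.

\section{Couplings of the Hit-and-Run sampler}\label{sec:couplings}

Assume \eqref{eq:A}. For $x\in\R^d$ and $v\in\mathbb S^{d-1}$, let $\mu_{x,v}$ be the law on $\R$ with density proportional to $e^{-U(x+sv)}$, and let $H(x,v,z)$ be its $\Phi(z)$-quantile. A step of Hit-and-Run is
\begin{equation}\label{eq:step}
 x^+\ =\ x+H(x,v,Z)\,v\;,\qquad v\sim\Unif(\mathbb S^{d-1})\text{ and }Z\sim\mathcal N(0,1)\text{ independent.}
\end{equation}
Its kernel $\pi$ is reversible with respect to $\mu$, and each $\pi(x,\cdot)$ has an almost everywhere positive density \cite[Section 2]{BEO}. The chain is therefore aperiodic and positive Harris recurrent. In particular, convergence in total variation and the ergodic theorem hold from every starting point \cite{Tierney}.

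We consider three kinds of couplings $(X_n,\tilde X_n)$. Each is adapted to a filtration $(\F_n)$, and the variables $v$, $w$ and $Z$ drawn at step $n+1$ are independent of $\F_n$.

\begin{description}
\item[Synchronous coupling.] Both copies use the same $(v,Z)$ in \eqref{eq:step}. For Gaussian targets, this is the coupling of \cite{BEO}.
\item[Common-direction couplings.] Both copies move along the same uniform direction $v$. Given $\F_n$ and $v$, the displacements $H\sim\mu_{X_n,v}$ and $\tilde H\sim\mu_{\tilde X_n,v}$ may be coupled in any way.
\item[Gradient-aligned coupling.] Let $R_x$ be the reflection in a hyperplane that exchanges $e_1$ and $\nabla U(x)/|\nabla U(x)|$, with $R_x=I_d$ if $\nabla U(x)\in[0,\infty)e_1$. Draw $w\sim\Unif(\mathbb S^{d-1})$ and an independent $Z$. The copies use $(R_{X_n}w,Z)$ and $(R_{\tilde X_n}w,Z)$ in \eqref{eq:step}.
\end{description}

We will use the Poincar\'e inequality $\Var_\mu(f)\leq m^{-1}\mu(|\nabla f|^2)$, which also holds for each $\mu_{x,v}$ \cite{BL}. For a uniform direction $v$, a vector $z$ and a symmetric matrix $B$, we have
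\begin{equation}\label{eq:sphere}
 \E(v\cdot z)^2=\frac{|z|^2}d\;,\qquad \E(v\cdot Bv)^2=\frac{(\tr B)^2+2\|B\|_F^2}{d(d+2)}\;,\qquad \Var(v\cdot Bv)\leq\frac{2\|B\|_F^2}{d^2}\;.
\end{equation}

\section{Contraction in strongly log-concave distributions}\label{sec:contr}

\begin{theorem}\label{thm:contr}
There are absolute constants $c,C>0$ with the following property. Assume \eqref{eq:A} with $\kappa<\kappa_*$, and put $\omega=1-(\kappa-1)^2/(4\kappa)>0$. If $X_0$ and $\tilde X_0$ both have law $\mu$, with arbitrary joint law, then the synchronous coupling satisfies
\[ \E|X_n-\tilde X_n|^2\ \leq\ Ce^{-c\omega n/d}\,\E|X_0-\tilde X_0|^2+\frac C{\omega^2m}\qquad\text{for all }n\geq0\;. \]
For arbitrary initial laws and all $r>0$, it satisfies $\limsup_n\PP(|X_n-\tilde X_n|>r)\leq C/(\omega^2mr^2)$.
\end{theorem}

\begin{theorem}\label{thm:repair}
Assume \eqref{eq:A} with any $\kappa$. If $X_0$ and $\tilde X_0$ both have law $\mu$, then the gradient-aligned coupling satisfies
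\[ \bigl(\E|X_n-\tilde X_n|^2\bigr)^{1/2}\ \leq\ e^{-n/(\kappa d)}\bigl(\E|X_0-\tilde X_0|^2\bigr)^{1/2}+C_\kappa m^{-1/2}\qquad\text{for all }n\geq0\;, \]
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

Both couplings commute with translations and dilations. In this section we may thus assume that $\mu$ is centered and
\[ \mu(\Delta U)\ =\ \mu(|\nabla U|^2)\ =\ d\;,\qquad\text{so that}\qquad\kappa^{-1}\leq m\leq1\leq M\leq\kappa\;. \]
We write $\|\cdot\|$ for the $L^2$ norm of a random scalar or vector, or of a function under $\mu$. Constants depend only on an upper bound for $\kappa$, so they are absolute in the setting of Theorem \ref{thm:contr}. Stationary copies satisfy $\|X_n-\tilde X_n\|^2\leq4d/m$, so we may also assume that $d$ exceeds such a constant. In particular, $d\geq M$.

\subsection{Gaussian approximation along random lines}

Along a random line through a stationary point, a Lipschitz vector field acts like a multiple of the identity. Applied to $\nabla U$, this shows that the law on the line is nearly Gaussian.

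\begin{lemma}\label{lem:line}
Let $X\sim\mu$, and let $X^+=X+Hv$ be a step \eqref{eq:step}. If $\psi\in C^1(\R^d;\R^d)$ is $1$-Lipschitz and $\alpha=\mu(\dv\psi)/d$, then
\begin{equation}\label{eq:trace}
 \bigl\|v\cdot(\psi(X^+)-\psi(X))-\alpha H\bigr\|\ \leq\ Cd^{-1/2}\;.
\end{equation}
Furthermore,
\begin{equation}\label{eq:H}
 \|H-Z+v\cdot\nabla U(X)\|\ \leq\ Cd^{-1/2}\;,\qquad \bigl\|d\,\E[Hv\mid X]+\nabla U(X)\bigr\|\ \leq\ C\;.
\end{equation}
\end{lemma}

The proof uses an inequality of Ledoux, Nourdin and Peccati \cite[Proposition 3.1]{LNP}. Suppose that a centered real random variable $S$ with a density satisfies $\E[S\varphi(S)]=\E[\tau(S)\varphi'(S)]$ for all test functions $\varphi$. Then the $L^2$-Wasserstein distance between its law and $\mathcal N(0,1)$ is at most $\|\tau(S)-1\|$.

\begin{proof}
We may assume $\mu(\psi)=0$, so that $\|\psi\|^2\leq d/m$. Two integrations by parts, justified by mollifying $\psi$, give
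\[ \|\dv\psi-\psi\cdot\nabla U\|^2\ =\ \mu\bigl(\tr((\nabla\psi)^2)+\psi\cdot\nabla^2U\,\psi\bigr)\ \leq\ (1+\kappa)d\;. \]
By the Poincar\'e inequality, $\Var_\mu(\psi\cdot\nabla U)\leq\frac2m(\|\nabla U\|^2+M^2\|\psi\|^2)\leq Cd$. Hence $\Var_\mu(\dv\psi)\leq Cd$, and \eqref{eq:sphere} yields
\begin{equation}\label{eq:quad}
 \|v\cdot\nabla\psi(X)v-\alpha\|\ \leq\ Cd^{-1/2}\;.
\end{equation}
Given $v$ and $\Pi_vX$, the points $X$ and $X^+$ are independent samples from the same law on a line. The derivative of $x\mapsto v\cdot(\psi(x)-\alpha x)$ along this line is $v\cdot\nabla\psi\,v-\alpha$. So \eqref{eq:trace} follows from \eqref{eq:quad} and the Poincar\'e inequality on the line. We also see that $(X^+,v)$ has the same law as $(X,v)$.

Now condition on $(X,v)$, and let $f(s)=U(X+sv)$ and $S=f'(H)=v\cdot\nabla U(X^+)$. Integration by parts gives $\E[S\varphi(S)]=\E[f''(H)\varphi'(S)]$, and $f''(H)$ is a function of $S$. Since $S$ is an increasing function of $Z$, the pair $(S,Z)$ is an optimal coupling. We apply the quoted inequality, average over $(X,v)$, and use \eqref{eq:quad} for $\psi=\nabla U/M$ to get
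\[ \|v\cdot\nabla U(X^+)-Z\|\ \leq\ \|v\cdot\nabla^2U(X^+)v-1\|\ \leq\ Cd^{-1/2}\;. \]
Combining this with \eqref{eq:trace} for the same $\psi$ proves the first bound in \eqref{eq:H}.

For the second, let $r=H-Z+v\cdot\nabla U(X)$. Then $\E[Hv\mid X]+\nabla U(X)/d=\E[rv\mid X]$. By Cauchy--Schwarz and \eqref{eq:sphere}, $|\E[rv\mid X]|^2\leq\E[r^2\mid X]/d$.
\end{proof}

\subsection{Contraction of the gradient-aligned coupling}

Let $(w_n,Z_n)$ be i.i.d.\ with law $\Unif(\mathbb S^{d-1})\otimes\mathcal N(0,1)$. We compare Hit-and-Run with the Langevin-type chain
\begin{equation}\label{eq:Y}
 Y_{n+1}\ =\ Y_n-\tfrac1d\nabla U(Y_n)+\xi_{n+1}\;,\qquad \xi_n\ =\ (Z_n-\sqrt d\,e_1\cdot w_n)\,w_n+d^{-1/2}e_1\;.
\end{equation}
The $\xi_n$ are centered, and $Y_n$ is a $(1-m/d)^n$-Lipschitz $C^1$ function of $Y_0$.

\begin{lemma}\label{lem:langevin}
Let $X_0=Y_0\sim\mu$, and let $X_{n+1}$ be the step \eqref{eq:step} from $X_n$ that uses $(R_{X_n}w_{n+1},Z_{n+1})$. Then $\|X_n-Y_n\|\leq C$ for all $n$.
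\end{lemma}

\begin{proof}
Drop the index $n+1$ and put $r=Hv+\nabla U(X_n)/d-\xi$. By \eqref{eq:H}, $\|\E[r\mid\F_n]\|\leq C/d$.

We have $v\cdot\nabla U(X_n)=|\nabla U(X_n)|\,e_1\cdot w$. The Poincar\'e inequality for the $M$-Lipschitz function $|\nabla U|$ gives $\bigl\||\nabla U|-\sqrt d\bigr\|\leq C$. Thus \eqref{eq:H} implies $\|H-Z+\sqrt d\,e_1\cdot w\|\leq Cd^{-1/2}$. Moreover, $|v-w|\leq2|w\cdot z|$ for an $\F_n$-measurable unit vector $z$, so $|v-w|$ has $L^4$ norm at most $Cd^{-1/2}$. The factor $Z-\sqrt d\,e_1\cdot w$ has bounded $L^4$ norm. Together, these bounds give $\|r\|\leq Cd^{-1/2}$.

Splitting $r$ into its conditional mean and an orthogonal remainder, and then using convexity of the square, we obtain
\[ \|X_{n+1}-Y_{n+1}\|^2\ \leq\ \Bigl(\bigl(1-\tfrac md\bigr)\|X_n-Y_n\|+\tfrac Cd\Bigr)^2+\tfrac Cd\ \leq\ \bigl(1-\tfrac md\bigr)\|X_n-Y_n\|^2+\tfrac{C'}d\;. \]
Iterating proves the lemma.
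\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
Apply Lemma \ref{lem:langevin} to each copy. The two chains \eqref{eq:Y} have the same noise, so their distance shrinks by a factor $1-m/d\leq e^{-1/(\kappa d)}$ in each step.
\end{proof}

\subsection{Contraction of the synchronous coupling}

Under the synchronous coupling, unequal displacements feed noise into the difference of the copies. We need to show that the total noise is limited by the distance that it produces. To measure this, we use the resolvent field
\[ \psi\ =\ \frac1d\sum_{k\geq0}\theta^k\pi^k\id\ \in\ L^2(\mu;\R^d)\;,\qquad\theta=1-\frac1d\;,\qquad\text{which solves}\quad\theta\pi\psi=\psi-\frac{\id}d\;. \]

\begin{lemma}\label{lem:resolvent}
If $X$ and $\tilde X$ have law $\mu$, then $\|\psi(X)-\psi(\tilde X)\|\leq\|X-\tilde X\|/(1+m)+C$. Moreover, \eqref{eq:trace} holds for this $\psi$ with some $\alpha\geq\frac12-Cd^{-1/2}$.
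\end{lemma}

\begin{proof}
Let $\psi_0(x)=\frac1d\sum_k\theta^k\,\E[Y_k\mid Y_0=x]$. This field is $C^1$, with Lipschitz constant at most $1/(1+\theta m)\leq1/(1+m)+1/d$. By Lemma \ref{lem:langevin}, $\|\psi-\psi_0\|\leq C$. The first claim follows.

The direction $v$ is independent of $X$, and it is also independent of $X^+$. Hence $v\cdot(\psi-\psi_0)(X)$ and $v\cdot(\psi-\psi_0)(X^+)$ have norm at most $Cd^{-1/2}$. So \eqref{eq:trace} passes from $\psi_0$ to $\psi$, with $\alpha=\mu(\dv\psi_0)/d$.

It remains to bound $\alpha$. The operator $\mathcal A=d(1-\pi)$ is self-adjoint and nonnegative on $L^2(\mu;\R^d)$, and $\psi=(1+\theta\mathcal A)^{-1}\id$. By reversibility,
\[ \E\bigl[H\,v\cdot(\psi(X^+)-\psi(X))\bigr]=\tfrac2d\langle\id,\mathcal A\psi\rangle\;,\qquad \E H^2=\tfrac2d\langle\id,\mathcal A\,\id\rangle\;. \]
By \eqref{eq:H}, both $\langle\id,\mathcal A\,\id\rangle$ and $\|\mathcal A\,\id\|^2$ equal $d+O(\sqrt d)$. Let $\nu$ be the spectral measure of $\mathcal A$ at $\id$. The probability measure $\nu'(d\lambda)\propto\lambda\,\nu(d\lambda)$ then has mean $1+O(d^{-1/2})$. By \eqref{eq:trace} and Jensen's inequality,
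\[ \alpha+O(d^{-1/2})\ =\ \frac{\langle\id,\mathcal A\psi\rangle}{\langle\id,\mathcal A\,\id\rangle}\ =\ \int\frac{\nu'(d\lambda)}{1+\theta\lambda}\ \geq\ \frac12-Cd^{-1/2}\;.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contr}]
Let the copies be stationary, and write
\[ \delta_n=X_n-\tilde X_n\;,\qquad\Gamma_n=\nabla U(X_n)-\nabla U(\tilde X_n)\;,\qquad\Psi_n=\psi(X_n)-\psi(\tilde X_n)\;. \]
Let $v$ be the direction and $\Theta=H-\tilde H$ the difference of the displacements at step $n+1$, so that $\delta_{n+1}=\delta_n+\Theta v$. Define the discounted noise by $W_0=0$ and
\[ W_{n+1}\ =\ \theta W_n+\Theta v-\E[\Theta v\mid\F_n]\;. \]
We track
\[ D_n=\|\delta_n\|^2\;,\qquad S_n=\|W_n\|^2\;,\qquad J_n=\E[W_n\cdot\Psi_n]\;,\qquad q_n=d\,\|\Theta\|^2\;. \]
Write $\partial D_n=d(D_{n+1}-D_n)$, and likewise for other sequences. Let $\mathsf e_n$ stand for $C(1+\sqrt{D_n})$, where $C$ may change from line to line. By \eqref{eq:H},
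\begin{equation}\label{eq:q}
 \|\Theta+v\cdot\Gamma_n\|\leq Cd^{-1/2}\;,\qquad\bigl|q_n-\|\Gamma_n\|^2\bigr|\leq\mathsf e_n\;,\qquad q_n\leq36D_n+\mathsf e_n\leq Cd\;.
\end{equation}

\emph{The distance.} Put $a=m+M$ and $b=mM$. Assumption \eqref{eq:A} implies $a\,\delta_n\cdot\Gamma_n\geq|\Gamma_n|^2+b|\delta_n|^2$, see \cite[Theorem 2.1.12]{Nesterov}. By \eqref{eq:q}, $\partial D_n\leq-2\E[\delta_n\cdot\Gamma_n]+q_n+\mathsf e_n$. Therefore
\begin{equation}\label{eq:D}
 a\,\partial D_n\ \leq\ (a-2)q_n-2bD_n+\mathsf e_n\;.
\end{equation}

\emph{The noise.} By orthogonality, $S_{n+1}\leq\theta^2S_n+q_n/d$. Thus $S_n\leq Cd$ and
\begin{equation}\label{eq:S}
 \partial S_n\ \leq\ -2S_n+q_n+C\;.
\end{equation}
The equation for $\psi$ gives
\[ \partial J_n\ =\ -\E[W_n\cdot\delta_n]+d\,\E\bigl[\Theta\,v\cdot(\Psi_{n+1}-\E[\Psi_{n+1}\mid\F_n])\bigr]\;. \]
Since $\psi-\pi\psi=(\id-\pi\psi)/d$, we have $\|\Psi_n-\E[\Psi_{n+1}\mid\F_n]\|\leq Cd^{-1/2}$. By Lemma \ref{lem:resolvent}, $\|v\cdot(\Psi_{n+1}-\Psi_n)-\alpha\Theta\|\leq Cd^{-1/2}$. Hence
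\[ \partial J_n\ \geq\ -\tfrac12(S_n+D_n)+\alpha q_n-C\sqrt{q_n}\ \geq\ \tfrac12(q_n-S_n-D_n)-\mathsf e_n\;. \]
Together with \eqref{eq:S}, this is the required limit on the noise:
\begin{equation}\label{eq:key}
 \partial(S_n-4J_n)\ \leq\ 2D_n-q_n+\mathsf e_n\;.
\end{equation}

\emph{Combining the estimates.} We claim that $b-(a-2)_+\geq\omega/6$. If $a\leq2$, this holds because $b\geq m\geq1/6$. If $a>2$, then
\[ b-a+2\ =\ 1-(\kappa m-1)(1-m)\ \geq\ 1-\frac{(\kappa-1)^2}{4\kappa}\ =\ \omega\;. \]
Define
\[ L_n\ =\ aD_n+(a-2)_+(S_n-4J_n)+\tfrac\omega{216}S_n\;. \]
By \eqref{eq:q}--\eqref{eq:key},
\[ \partial L_n\ \leq\ -\tfrac\omega6D_n-\tfrac\omega{108}S_n+\mathsf e_n\ \leq\ -\tfrac\omega{108}(D_n+S_n)+C/\omega\;. \]
Lemma \ref{lem:resolvent} gives $|J_n|\leq\sqrt{S_n}\,\bigl(\sqrt{D_n}/(1+m)+C\bigr)$. It follows that $L_n\leq C(D_n+S_n+1)$, and so
\[ L_n\ \leq\ e^{-c\omega n/d}\,aD_0+C/\omega^2\;. \]
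Since $4/(1+m)^2\leq1/m\leq7/a$, the same bound on $J_n$ gives $S_n-4J_n\geq-7D_n/a-\mathsf e_n$. For $a\geq1$ we have $a-7(a-2)_+/a\geq2\sqrt{14}-7>0.48$. Hence $L_n\geq D_n/3-C$, which proves the first assertion.

Now let the initial laws be arbitrary. Both marginals converge to $\mu$ in total variation. For large $k$, we can therefore change $(X_k,\tilde X_k)$ on an event of arbitrarily small probability so that both marginals equal $\mu$. The second assertion follows from the first, applied from time $k$, and Markov's inequality.
\end{proof}

\section{Failure of contraction above the threshold}\label{sec:fail}

\begin{theorem}\label{thm:fail}
Let $\kappa>\kappa_*$. There are constants $m,c,C,d_0>0$ and a smooth function $u$ with $m\leq u''\leq\kappa m$ such that the following hold for $U(x)=\sum_{j=1}^du(x_j)$ and all $d\geq d_0$.
\begin{enumerate}
\item[(a)] Under the synchronous coupling started at any two distinct points, almost surely,
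\[ \limsup_{n\to\infty}\ \frac1n\,\#\bigl\{k<n:|X_k-\tilde X_k|^2\leq cd\bigr\}\ \leq\ \frac Cd\;. \]
\item[(b)] For each $p\geq1$ there is a constant $C_p$, independent of $d$, such that every common-direction coupling with $(X_0,\tilde X_0)\sim\mu\otimes\mu$ satisfies
\[ \PP\Bigl(\min_{n\leq d^p}|X_n-\tilde X_n|^2\leq cd\Bigr)\ \leq\ C_p\,d^{-p}\;. \]
\end{enumerate}
\end{theorem}

Suppose that the synchronous coupling contracted in expectation in a metric inducing the usual topology. Since the marginals are tight, $|X_n-\tilde X_n|$ would tend to zero in probability, which contradicts (a) for large $d$. The covariance of $\mu$ is a multiple of the identity, so the change of coordinates in \eqref{eq:gauss} has no effect here. By contrast, two random-scan Gibbs samplers with common randomness coalesce in this target as soon as every coordinate has been updated.

For the proof, we construct a modified squared distance that grows in expectation at all scales up to order $d$. As in periodic homogenization \cite{BLP}, small correctors average out the oscillations of the Hessian.

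\subsection{The target distribution}

Let $m=(\kappa+1)/(2\kappa)$ and $M=(\kappa+1)/2$. A $2\pi$-periodic step function with values $m-1$ and $M-1$ and mean zero has mean square $(M-1)(1-m)=(\kappa-1)^2/(4\kappa)>1$. Its Fej\'er means have the same bounds and mean, and converge in $L^2$. We can thus fix a real trigonometric polynomial $g$ and $\gamma>0$ with
\[ m\leq1+g\leq M\;,\qquad\int_0^{2\pi}g=0\;,\qquad\frac1{2\pi}\int_0^{2\pi}g^2=1+\gamma\;. \]
Let $\phi$ be a trigonometric polynomial with $\phi''=g$. For a small $\eps>0$, set
\[ u(t)\ =\ \tfrac12t^2+\ell^2\phi(t/\ell)\;,\qquad\ell=\eps^3\;,\qquad\eta=\eps^4\;. \]

From now on, $c$, $C$ and the constants in $O(\cdot)$ may depend on $\kappa$ and $g$, but not on $\eps$ or $d$. Dependence on $\eps$ is marked by a subscript. We first take $\eps$ small and then $d\geq d_0(\eps)$. The symbol $\OO(r)$ denotes a random variable whose $L^p$ norm is at most $C_pr$ for every $p<\infty$. Writing $v$ as a normalized Gaussian vector gives, for fixed $z\in\R^d$, the standard estimates
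\[ v\cdot z=\OO(|z|/\sqrt d)\;,\qquad\textstyle\sum_jz_jv_j^2=\frac1d\sum_jz_j+\OO(|z|/d)\;. \]

Define the set of typical states
\[ \T\ =\ \Bigl\{x:\ \bigl|\tfrac1d|x|^2-1\bigr|\leq\ell\;,\quad\bigl|\tfrac1d\textstyle\sum_jg(x_j/\ell)\bigr|\leq\ell\;,\quad\frac1d\sum_jx_j^4\leq4\Bigr\}\;. \]
Under $\mu$, the coordinates are i.i.d., with density $1+O(\ell^2)$ times the standard normal density. The means of $x_j^2$, $g(x_j/\ell)$ and $x_j^4$ are therefore $1$, $0$ and $3$, up to $O(\ell^2)$. All their moments are finite, so
\begin{equation}\label{eq:typical}
 \mu(\T^c)\ \leq\ C_{\eps,p}\,d^{-p}\qquad\text{for every }p\;.
\end{equation}

\subsection{One-step expansions}

For $x,y\in\R^d$, write $g_j=g(x_j/\ell)$ and
\[ \delta=x-y\;,\quad\Gamma=\nabla U(x)-\nabla U(y)\;,\quad\beta=\frac1d\sum_j\bigl(g(x_j/\ell)-g(y_j/\ell)\bigr)\;,\quad\sigma^2=\frac{|\delta|^2}d+\beta^2\;. \]
The error in \eqref{eq:exp2} below is proportional to $\sigma$, so the expansion remains useful however close the two points are.

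\begin{lemma}\label{lem:expand}
Let $x,y\in\T$, $H=H(x,v,Z)$ and $\tilde H=H(y,v,Z)$. Then
\begin{align}
 H\ &=\ Z-v\cdot x+\OO(\ell)\;,\label{eq:exp1}\\
 H-\tilde H\ &=\ -v\cdot(\Gamma-\beta x)-\tfrac12\beta Z+\OO(\ell\sigma)\ =\ \OO(\sigma)\;.\label{eq:exp2}
\end{align}
Moreover, for $F\in C^3(\R)$ with bounded third derivative and $1\leq j\leq d$,
\begin{equation}\label{eq:exp3}
\begin{aligned}
 d\,\E[F(x_j+Hv_j)-F(x_j)]\ &=\ F''(x_j)-x_jF'(x_j)\\
 &\quad+O\bigl(\ell(1+|x_j|)|F'(x_j)|+\ell|F''(x_j)|+d^{-1/2}\sup|F'''|\bigr)\;.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Consider a function $f$, depending on $v$, with $m\leq f''\leq M$. Call it \emph{nearly quadratic with slope $a$} if $a=\OO(1)$ and, for some $R=\OO(\ell)$ and all $s$,
\[ |f''(s)-1|\leq R(1+|s|)\;,\qquad|f'(s)-s-a|\leq R(1+s^2)\;. \]
This property is preserved under convex combinations. It implies $Q_f(Z)=\OO(1)$, because given $v$ this variable is strongly log-concave with mode at most $|f'(0)|/m$ in absolute value. We apply Lemma \ref{lem:quantile} with $f_1=f$, $f_0(s)=s^2/2+as$ and $\psi=0$, and integrate over $\lambda$. This gives
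\begin{equation}\label{eq:nearly}
 Q_f(Z)\ =\ Z-a+\OO(\ell)\;.
\end{equation}
For $f(s)=U(x+sv)$ we have
\[ f'(0)-v\cdot x=\ell\sum_jv_j\phi'(x_j/\ell)\;,\qquad f''(s)-1=\sum_jv_j^2g_j+O\Bigl(\frac{|s|}\ell\sum_j|v_j|^3\Bigr)\;. \]
Since $x\in\T$ and $\sum_j|v_j|^3=\OO(d^{-1/2})$, this $f$ is nearly quadratic with slope $v\cdot x$. This proves \eqref{eq:exp1}.

Next take $f_1(s)=U(x+sv)$ and $f_0(s)=U(y+sv)$. Then $f_\lambda$ is nearly quadratic with slope $a_\lambda=v\cdot(y+\lambda\delta)$. The function $w=f_1'-f_0'$ satisfies
\[ w(0)=v\cdot\Gamma\;,\qquad w'(0)=\beta+\OO\Bigl(\frac{|\delta|}{\ell d}\Bigr)\;,\qquad\sup|w''|\leq\frac C{\ell^2}\sum_j|v_j|^3|\delta_j|=\OO\Bigl(\frac{|\delta|}{\ell^2d}\Bigr)\;. \]
Let $\psi(s)=v\cdot\Gamma+\frac\beta2(s-a_\lambda)$. Both $w(s)$ and $(f_\lambda'\psi)'(s)$ differ from $v\cdot\Gamma+\beta s$ by at most $\OO(\ell\sigma)(1+s^2)$. By Lemma \ref{lem:quantile} and \eqref{eq:nearly},
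\[ \partial_\lambda Q_\lambda\ =\ -v\cdot\Gamma-\tfrac\beta2(Z-2a_\lambda)+\OO(\ell\sigma)\;. \]
Since $|\beta|\leq2\ell$, we have $\beta a_\lambda=\beta\,v\cdot x+\OO(\ell\sigma)$. Integrating over $\lambda$ proves \eqref{eq:exp2}.

Finally, let $\bar v$ be $v$ with the sign of $v_j$ reversed. Keep $f_1$, and take $f_0(s)=U(x+s\bar v)$. Now
\[ w(s)\ =\ v_j\bigl(u'(x_j+sv_j)+u'(x_j-sv_j)\bigr)\ =\ 2v_jx_j+O(\ell|v_j|)\;. \]
Lemma \ref{lem:quantile} with the constant function $\psi=2v_jx_j$ gives
\[ H-H(x,\bar v,Z)\ =\ -2v_jx_j+\OO\bigl(\ell(1+|x_j|)/\sqrt d\bigr)\;. \]
We multiply by $v_j/2$ and use that $\bar v$ has the same law as $v$ to obtain $d\,\E[Hv_j]=-x_j+O(\ell(1+|x_j|))$. By \eqref{eq:exp1} and $x_j^2\leq2\sqrt d$,
\[ d\,\E[H^2v_j^2]\ =\ 1+\frac{|x|^2+2x_j^2}{d+2}+O(\ell)\ =\ 2+O(\ell)\;,\qquad\E|Hv_j|^3\leq Cd^{-3/2}\;. \]
Taylor's formula now yields \eqref{eq:exp3}.
\end{proof}

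\subsection{An expanding distance function}

Fix a smooth, odd, nondecreasing function $\vartheta_0$ that is concave on $[0,\infty)$, equals the identity on $[-1,1]$ and is constant on $[2,\infty)$. We truncate the difference $\delta$ below the wavelength $\ell$ by setting
\[ \vartheta(t)=\eta\,\vartheta_0(t/\eta)\;,\qquad\zeta_j=\vartheta(\delta_j)\;. \]
Then $|\vartheta|\leq2\eta$, $0\leq\vartheta'\leq1$, $|(\vartheta^2)''|\leq C$ and $|\vartheta''|+|(\vartheta^2)'''|\leq C/\eta$.

Two oscillating terms will appear in the drift of $|\zeta|^2$. To cancel them, expand
\[ g(t/\ell)^2-1-\gamma=\sum_{\nu\in\mathcal N_1}\hat a_\nu e^{i\nu t}\;,\qquad g(t/\ell)\sin(\eps t)=\sum_{\nu\in\mathcal N_2}\hat b_\nu e^{i\nu t}\;. \]
The coefficients and the number of terms are bounded independently of $\eps$. All frequencies satisfy $1/(2\ell)\leq|\nu|\leq C/\ell$, and $\sum|\hat b_\nu|^2=(1+\gamma)/2$. The first corrector uses the real function
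\[ \chi(t)\ =\ \sum_{\nu\in\mathcal N_1}\frac{\hat a_\nu e^{i\nu t}}{\nu(\nu+it)}\;. \]
With $r=(\nu+it)^{-1}$, the first two derivatives of $e^{i\nu t}r/\nu$ are $ie^{i\nu t}(r-r^2/\nu)$ and $e^{i\nu t}(-\nu r+2r^2-2r^3/\nu)$. Since $|\nu r|\leq1$ and $|tr|\leq1$, we obtain, uniformly in $t$,
\begin{equation}\label{eq:chi}
\begin{gathered}
 \chi''(t)-t\chi'(t)\ =\ -\bigl(g(t/\ell)^2-1-\gamma\bigr)+O(\ell^2)\;,\\
 |\chi|\leq C\ell^2\;,\qquad|\chi'|\leq C\ell\;,\qquad|t\chi'|+|\chi''|\leq C\;,\qquad|\chi'''|\leq C/\ell\;.
\end{gathered}
\end{equation}
The second corrector uses $N_\nu=d^{-1/2}\sum_j\zeta_je^{i\nu x_j}$. With $A=(1+\gamma)\eps^4$, define
\[ V(x,y)\ =\ |\zeta|^2+\sum_j\chi(x_j)\zeta_j^2-A\sum_{\nu\in\mathcal N_2}|N_\nu|^2\ =\ |\zeta|^2+\zeta\cdot G(x)\zeta\;, \]
where $G(x)_{jk}=\chi(x_j)1_{j=k}-\frac Ad\sum_{\nu\in\mathcal N_2}\cos\nu(x_j-x_k)$. This matrix is symmetric and its absolute row sums are $O(\eps^4)$. Hence, for all $x,y\in\R^d$,
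\begin{equation}\label{eq:equiv}
 \tfrac12|\zeta|^2\ \leq\ V\ \leq\ 2|\zeta|^2\ \leq\ 2|\delta|^2\;.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $x,y\in\T$. Consider one step $x^+=x+Hv$, $y^+=y+\tilde Hv$ of any common-direction coupling, and put $\Theta=H-\tilde H$ and $V^+=V(x^+,y^+)$. Then
\begin{equation}\label{eq:increment}
 |V^+-V|\ \leq\ \OO(1)\,\Theta^2+\OO\bigl(\eps^{-2}\sigma^2+\ell\,|\zeta|_\infty|\zeta|\,d^{-1/2}\bigr)\ =\ \OO(\eps^{-2})\;.
\end{equation}
If in addition $V\leq V_*:=\eps^{12}d/2$, then
\begin{equation}\label{eq:drift}
 \E[V^+-V]\ \geq\ c\,\sigma^2-C\eta^{-1}d^{-1/2}\,(\E\Theta^4)^{1/2}\;.
\end{equation}
\end{lemma}

\begin{proof}
The laws of $(v,H)$ and $(v,\tilde H)$ do not depend on the coupling. Thus $H$, $\tilde H$ and $\Theta$ are $\OO(1)$ by \eqref{eq:exp1}, and \eqref{eq:exp3} applies. Also $\sigma\leq C$. With $\zeta_j^+=\vartheta(\delta_j+\Theta v_j)$, we split $V^+-V=\mathrm I+\mathrm{II}+\mathrm{III}$, where
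\begin{align*}
 \mathrm I\ &=\ |\zeta^+|^2-|\zeta|^2\;,\\
 \mathrm{II}\ &=\ \zeta\cdot\bigl(G(x^+)-G(x)\bigr)\zeta\;,\\
 \mathrm{III}\ &=\ \zeta^+\cdot G(x^+)\zeta^+-\zeta\cdot G(x^+)\zeta\;.
\end{align*}

\emph{Term $\mathrm I$.} Let $b_j=\vartheta(\delta_j)\vartheta'(\delta_j)$, so that $|b|\leq|\delta|$. Taylor's formula for $\vartheta^2$ gives
\begin{equation}\label{eq:I}
 \mathrm I\ =\ 2\Theta\,v\cdot b+\Theta^2\Bigl(\frac1{2d}\sum_j(\vartheta^2)''(\delta_j)+\OO(\eta^{-1}d^{-1/2})\Bigr)\;.
\end{equation}

\emph{Term $\mathrm{II}$.} Let $N_\nu^+=d^{-1/2}\sum_j\zeta_je^{i\nu x_j^+}$. First-order Taylor expansions give
\[ \sum_j\zeta_j^2\bigl(\chi(x_j^+)-\chi(x_j)\bigr)=\OO\Bigl(\frac{\ell|\zeta|_\infty|\zeta|}{\sqrt d}+\frac{|\zeta|^2}d\Bigr)\;,\qquad N_\nu^+-N_\nu=\OO\Bigl(\frac{|\zeta|}{\ell^2d}\Bigr)\;. \]
Since $|N_\nu|,|N_\nu^+|\leq|\zeta|$, it follows that
\begin{equation}\label{eq:IIsize}
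 \mathrm{II}\ =\ \OO\bigl(\eps^{-2}\sigma^2+\ell\,|\zeta|_\infty|\zeta|\,d^{-1/2}\bigr)\;.
\end{equation}
By \eqref{eq:exp3} with $F(t)=e^{i\nu t}$ and Cauchy--Schwarz, $d\,\E[N_\nu^+-N_\nu]=-\nu^2N_\nu+O(|\zeta|/\ell)$. Therefore
\[ d\,\E\bigl[|N_\nu^+|^2-|N_\nu|^2\bigr]\ \leq\ -\frac{|N_\nu|^2}{2\ell^2}+\frac{C|\zeta|^2}\ell\;. \]
Put
\[ N\ =\ \frac1{\sqrt d}\sum_j\zeta_jg_j\,\frac{\sin(\eps x_j)}\eps\ =\ \frac1\eps\sum_{\nu\in\mathcal N_2}\hat b_\nu N_\nu\;,\qquad\text{so that}\qquad N^2\leq\frac A{2\ell^2}\sum_{\nu\in\mathcal N_2}|N_\nu|^2\;. \]
Using also \eqref{eq:exp3} with $F=\chi$, the bounds \eqref{eq:chi} and $A/\ell=O(\eps)$, we find
\begin{equation}\label{eq:IImean}
 \E[\mathrm{II}]\ \geq\ -\frac1d\sum_j(g_j^2-1-\gamma)\zeta_j^2+\frac{N^2}d-C\eps\sigma^2\;.
\end{equation}

\emph{Term $\mathrm{III}$.} Let $k=\zeta^+-\zeta$ and $z=G(x)\zeta$. Then $|k|\leq|\Theta|$ and
\[ \mathrm{III}\ =\ 2k\cdot z+2k\cdot\bigl(G(x^+)-G(x)\bigr)\zeta+k\cdot G(x^+)k\;. \]
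We have $|z|\leq C\eps^4|\zeta|$, $|z|_\infty\leq C\eps^4\eta$ and $k_j=\Theta v_j\vartheta'(\delta_j)+O(\Theta^2v_j^2/\eta)$. So the first summand is at most $|\Theta|\,\OO(\eps\sigma)+C\eps\Theta^2$ in absolute value. For the second, note that the unit vector $d^{-1/2}(e^{i\nu x_j})_j$ is a $|\nu|d^{-1/2}$-Lipschitz function of $x$. Hence
\[ \bigl|(G(x^+)-G(x))\zeta\bigr|\ \leq\ C\ell|H|\Bigl(\sum_jv_j^2\zeta_j^2\Bigr)^{1/2}+\frac{CA|H||\zeta|}{\ell\sqrt d}\ =\ \OO(\eps\sigma)\;. \]
The third summand is $O(\eps^4\Theta^2)$. Altogether,
\begin{equation}\label{eq:III}
 |\mathrm{III}|\ \leq\ C\eps\Theta^2+\OO(\eps\sigma^2)\;.
\end{equation}
Estimates \eqref{eq:I}, \eqref{eq:IIsize} and \eqref{eq:III} prove \eqref{eq:increment}.

\emph{The drift.} Let $V\leq V_*$ and $B=\{j:|\delta_j|>\eta\}$. Then $|B|\leq|\zeta|^2/\eta^2\leq\eps^4d$, and $(\vartheta^2)''(\delta_j)=2$ for $j\notin B$. By \eqref{eq:I} and \eqref{eq:III},
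\begin{equation}\label{eq:IandIII}
 \E[\mathrm I+\mathrm{III}]\ \geq\ \E\bigl[(1-C\eps)\Theta^2+2\Theta\,v\cdot b\bigr]-C\eps\sigma^2-C\eta^{-1}d^{-1/2}(\E\Theta^4)^{1/2}\;.
\end{equation}
The conditional mean $\E[\Theta\mid v]$ is the same for all couplings, and $\E[\Theta^2\mid v]$ is smallest for the quantile coupling. So the first expectation on the right is smallest for the synchronous coupling. By \eqref{eq:exp2} and $|x|^2/d=1+O(\ell)$, it is at least
\begin{equation}\label{eq:main}
 \frac1d\bigl(|\Gamma|^2-2\Gamma\cdot b\bigr)-\frac{2\beta}d\,(\Gamma-b)\cdot x+\frac54\beta^2-C\eps\sigma^2\;.
\end{equation}

Write $\Gamma_j=h_j\delta_j$, where $h_j\in[m,M]$ and $|h_j-1-g_j|\leq C|\delta_j|/\ell$. Concavity of $\vartheta$ on $[0,\infty)$ gives $\delta_jb_j\leq\zeta_j^2$. Moreover, $|\delta_j|\zeta_j^2/\ell\leq2\eps\delta_j^2$. Hence
\begin{align*}
 \Gamma_j^2-2\Gamma_jb_j\ &\geq\ (h_j^2-2h_j)\zeta_j^2+m^2(\delta_j^2-\zeta_j^2)\\
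 &\geq\ (g_j^2-1-\gamma)\zeta_j^2+\bigl(\min(\gamma,m^2)-C\eps\bigr)\delta_j^2\;.
\end{align*}
For the middle term of \eqref{eq:main}, note that $\Gamma_j-b_j-g_j\zeta_j$ is $O(\eps|\delta_j|)$ for $j\notin B$ and $O(|\delta_j|)$ for $j\in B$. Furthermore, $\sum_{j\in B}x_j^2\leq(4d|B|)^{1/2}\leq2\eps^2d$ and $|x_j-\eps^{-1}\sin(\eps x_j)|\leq\eps x_j^2$. Cauchy--Schwarz then gives $(\Gamma-b)\cdot x=\sqrt d\,N+O(\eps\sqrt d\,|\delta|)$, so that
\[ \frac{2\beta}d\,(\Gamma-b)\cdot x\ \leq\ \beta^2+\frac{N^2}d+C\eps\sigma^2\;. \]
Thus \eqref{eq:main} is at least
\[ \frac1d\sum_j(g_j^2-1-\gamma)\zeta_j^2-\frac{N^2}d+\bigl(\min(\gamma,m^2,\tfrac14)-C\eps\bigr)\sigma^2\;. \]
We insert this into \eqref{eq:IandIII} and add \eqref{eq:IImean}. The two oscillating terms cancel, and \eqref{eq:drift} follows for small $\eps$.
\end{proof}

\subsection{Separation of the copies}

\begin{proof}[Proof of Theorem \ref{thm:fail}(a)]
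Consider one synchronous step from $x\neq y$. Put $\xi=(V^+-V)/V$ and $\Lambda=\log(V^+/V)$.

We start with a crude bound that holds for all $x\neq y$. By Lemma \ref{lem:quantile}, $|\Theta|\leq\kappa|\delta|$. Hence $|\Pi_v\delta|\leq|x^+-y^+|\leq(1+\kappa)|\delta|$, and in particular $x^+\neq y^+$ almost surely. Also, $\min(|\delta|,\eta)\leq|\zeta|\leq2\sqrt d\min(|\delta|,\eta)$. With \eqref{eq:equiv}, this gives
\begin{equation}\label{eq:crude}
 |\Lambda|\ \leq\ C\log d-\log\bigl(|\Pi_v\delta|^2/|\delta|^2\bigr)\ =\ \OO(\log d)\;,
\end{equation}
because $|\Pi_v\delta|^2/|\delta|^2$ has the $\operatorname{Beta}(\frac{d-1}2,\frac12)$ distribution.

Now let $x,y\in\T$ and $t=\sigma^2/V$. We have $|\beta|\leq C|\delta|/(\ell\sqrt d)$. Moreover, $|\delta_j|\leq3d^{1/4}$, which implies $|\delta|\leq3d^{1/4}|\zeta|/\eta$. Thus
\[ \frac1{2d}\ \leq\ t\ \leq\ C_\eps d^{-1/2}\;. \]
Since $\Theta=\OO(\sigma)$, estimate \eqref{eq:increment} gives $\xi=\OO(\eps^{-2}t+\ell d^{-1/2})$. For large $d$, it follows that $\E\xi^2\leq C\ell^2t$ and $\PP(|\xi|>\frac12)\leq C_\eps d^{-5}$. By \eqref{eq:crude} and Cauchy--Schwarz,
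\begin{equation}\label{eq:tail}
 \E\bigl[(|\Lambda|+\Lambda^2)\,1_{|\xi|>1/2}\bigr]\ \leq\ C_\eps d^{-2}\;.
\end{equation}
If $V\leq V_*$, then $\E\xi\geq ct$ by \eqref{eq:drift}. Using $\log(1+\xi)\geq\xi-\xi^2$ for $\xi\geq-\frac12$, we get
\begin{equation}\label{eq:logdrift}
 \E\Lambda\ \geq\ (c-C\ell^2)\,t-C_\eps d^{-2}\ \geq\ c'/d\qquad\text{if }V\leq V_*\;.
\end{equation}
If $V\geq e^{-2}V_*$, then $\xi=\OO(C_\eps/d)$ by \eqref{eq:increment}. Together with \eqref{eq:tail}, this gives $\E\Lambda^2\leq C_\eps d^{-2}$ in that case.

Let $s=\log(V/V_*)$. Define $\varphi\leq0$ by $\varphi=0$ on $[0,\infty)$ and $\varphi'(s)=\min(1,-s)$ for $s<0$. Its derivative is $1$-Lipschitz, and it is affine on $(-\infty,-1]$. Therefore
\[ \varphi(s+\Lambda)-\varphi(s)\ \geq\ \varphi'(s)\Lambda-\tfrac12\Lambda^2\bigl(1_{s\geq-2}+1_{|\xi|>1/2}\bigr)\;. \]
We use the preceding estimates when $x,y\in\T$, and \eqref{eq:crude} otherwise. This gives, for all $x\neq y$,
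\[ \E[\varphi(s+\Lambda)-\varphi(s)]\ \geq\ \frac{c'}d\,1_{s\leq-1}-\frac{C_\eps}{d^2}-C\log d\,\bigl(1_{x\notin\T}+1_{y\notin\T}\bigr)\;. \]

Along the chain, let $s_k=\log(V(X_k,\tilde X_k)/V_*)$. By \eqref{eq:crude}, the martingale part of $\varphi(s_n)$ has increments bounded in $L^2$, so it is $o(n)$ almost surely. We sum the last inequality and use $\varphi\leq0$, the ergodic theorem for each copy, and \eqref{eq:typical}. Almost surely,
\[ \limsup_{n\to\infty}\frac1n\sum_{k<n}1_{s_k\leq-1}\ \leq\ \frac d{c'}\Bigl(\frac{C_\eps}{d^2}+2C\log d\;\mu(\T^c)\Bigr)\ \leq\ \frac{C_\eps'}d\;. \]
By \eqref{eq:equiv}, $|\delta|^2\leq\eps^{12}d/12$ implies $s\leq-1$. This proves (a), with $\eps^{12}/12$ as the constant $c$ of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}(b)]
Let $V_n=V(X_n,\tilde X_n)$, let $E_n$ be the event that $X_n,\tilde X_n\in\T$, and define the martingale
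\[ \mathcal M_n\ =\ \sum_{i<n}1_{E_i}\bigl(V_{i+1}-\E[V_{i+1}\mid\F_i]\bigr)\;. \]
By \eqref{eq:increment} and Burkholder's inequality, $\E|\mathcal M_n-\mathcal M_k|^r\leq C_{\eps,r}(n-k)^{r/2}$ for $k<n$ and $r\geq2$. On $E_i$, the drift $\E[V_{i+1}-V_i\mid\F_i]$ is at least $-C_\eps$ by \eqref{eq:increment}. If moreover $V_*/2\leq V_i\leq V_*$, then $\sigma^2\geq\eps^{12}/8$, and the drift is at least some $c_\eps>0$ by \eqref{eq:drift}.

Initially, the coordinates of $X_0-\tilde X_0$ are independent, and each lies in $[-\eta,\eta]$ with probability $O(\eta)$. So $V_0\geq\eta^2d/4>V_*$ with probability at least $1-e^{-cd}$. Both copies are stationary. By \eqref{eq:typical}, all $E_n$ with $n\leq d^p$ therefore occur with probability at least $1-C_{\eps,p}d^{-p}$.

Suppose that these events occur, and that $V_n<V_*/2$ for the first time at some $n\leq d^p$. Let $k<n$ be the last earlier time with $V_k>V_*$. For large $d$,
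\[ \mathcal M_n-\mathcal M_k\ \leq\ -V_*/2+C_\eps-c_\eps(n-k-1)\ \leq\ -c_\eps'\sqrt{d(n-k)}\;. \]
For a fixed pair $k<n$, this has probability at most $C_{\eps,r}d^{-r/2}$. We take $r=6p$ and sum over at most $d^{2p}$ pairs. Hence, with probability at least $1-C_{\eps,p}d^{-p}$, we have $V_n\geq V_*/2$ for all $n\leq d^p$. By \eqref{eq:equiv}, this implies $|X_n-\tilde X_n|^2\geq\eps^{12}d/8$, which proves (b).
\end{proof}

\end{document}
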